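# Conformal-Modulus Asymptotics of the Widest $Q$-Filter Tuning Range for Nominal-Response Recovery under Non-Minimum-Phase Plant Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how wide a range of time constants can meet a prescribed nominal-response-recovery level in a single-input/single-output disturbance observer (DOB) when the shape and order of the $Q$-filter are free. The plants form a fixed-degree affine box that contains a non-minimum-phase member and has the minimum-phase nominal model in its interior. The weighted nominal response has no imaginary-axis zeros. Suppose that the best constant filter is unique and well posed, and that its error does not peak at zero frequency. Its cost is then a threshold: larger levels can be held over arbitrarily wide ranges, and smaller levels only over bounded ranges. If a complex perturbation of this constant lowers all peaks to first order, the widest range just below the threshold is determined up to a bounded factor. Its logarithm is $\pi/2$ times the conformal modulus of an explicit planar channel. One nondegenerate peak gives an exponential law with an exact constant, and two transversal peaks give a power law with an exact exponent.

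*Key words:* disturbance observer; nominal-response recovery; tuning range; fundamental limitation; conformal modulus

## 1 Introduction

A disturbance observer is usually commissioned through one number, the time constant $\tau$ of a filter $Q(s;\tau)=\overline Q(\tau s)$. For minimum-phase plants and a suitable shape $\overline Q$, all sufficiently small values of $\tau$ are stabilizing and recover the nominal behavior (Shim and Jo, 2009). Non-minimum-phase (NMP) zeros remove this freedom by limiting the bandwidth (Sariyildiz and Ohnishi, 2014).

Wang and Tomizuka (2004) optimize the filter numerically. Kim and Chen (2026) fix the shape and compute all global minimizers of the squared worst-case recovery error $J(\tau)$. Their example is very sensitive to tuning. The norm is $2.29975$ at the optimum, rises to about $9.19$ when $\tau$ is 4% smaller, and stability is lost shortly afterwards. Can a better shape remove this sensitivity, and at what cost in recovery?

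The present work studies this question through the *widest tuning range* at level $g$,
$$
\Lambda^\star(g):=\sup\{\Lambda\ge1:\ \text{some shape }\overline Q\text{ has }J(\tau)\le g\text{ for all }\tau\in[1,\Lambda]\}. \tag{1}
$$
The filter order is unrestricted, and the empty supremum is zero. The closest classical problems concern the achievable gain margin (Tannenbaum, 1980) and delay margin (Middleton and Miller, 2007). There the parameter acts on each frequency separately. Here it dilates the unknown function, so a single value of $\overline Q$ must serve many plant frequencies.

Under the standing conditions of Section 2, the contributions are the following.

1. The threshold for unbounded ranges is located by a scalar optimization over constant filters, apart from two possible boundary values.
2. If the optimal constant is unique, well posed, has no zero-frequency peak, and has a complex descent direction, then $\log\Lambda^\star=\frac\pi2M+O(1)$ just below the threshold. Here $M$ is a conformal modulus computed from the problem data.
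3. In terms of the distance $d$ to the threshold, one nondegenerate peak gives $\log\Lambda^\star\sim Cd^{-1/2}$ with explicit $C$. Two transversal peaks give an explicit power of $1/d$ for $\Lambda^\star$. Examples realize both laws.
4. For the plant family of Kim and Chen, second-order shapes keep the norm below $2.25$ over any prescribed number of decades of $\tau$.

The recovery-error formula and its phase lifting are taken from Kim and Chen (2026). Viewing stabilization as avoidance of values by analytic functions is established practice (Blondel, 1994; Eremenko, 2012), as are the length–area method (Ahlfors, 1973) and constant-phase fractional powers (Bode, 1945).

## 2 DOB model and tuning-range objective

### 2.1 Plant family and recovery channel

Let $P=N/D$, with $N(s,\theta)$ and $D(s,\theta)$ affine in a parameter $\theta$ ranging over a compact box $\Theta$. Let $P_{\rm n}=N_{\rm n}/D_{\rm n}$, $C=N_C/D_C$, and $W$ be the nominal model, controller, and weight. All data are real. Set
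$$
\chi_{\rm n}:=D_{\rm n}D_C+N_{\rm n}N_C,\qquad T_{\rm n}:=\frac{N_{\rm n}N_C}{\chi_{\rm n}},\qquad F:=WT_{\rm n},\qquad b:=D_C(ND_{\rm n}-N_{\rm n}D).
$$
For a complex number $q$, define
$$
\phi(s,q,\theta):=N\chi_{\rm n}-(1-q)b,\qquad Z(s,q,\theta):=\frac{F\,(1-q)\,b}{\phi}. \tag{2}
$$
Substituting $q=\overline Q(\tau s)$ turns $\phi$ into the DOB characteristic polynomial divided by the filter denominator. It turns $Z$ into the weighted difference between the actual and nominal reference responses (Kim and Chen, 2026, Eqs. (24)–(25)).

**Assumption 1 (Standing conditions).**

- (A1) $P_{\rm n}$ has relative degree $\nu\ge1$, $C$ is proper, and $W$ is stable and proper. The polynomial $\phi_{\rm n}:=N_{\rm n}\chi_{\rm n}$ is Hurwitz.
- (A2) The degrees of $N$ and $D$ are constant on $\Theta$, and $(N,D)=(N_{\rm n},D_{\rm n})$ at an interior point $\theta_{\rm n}$.
- (A3) Some $N(\cdot,\theta)$ has a root with positive real part.
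- (A4) $F$ has no imaginary-axis zero.
- (A5) For every $\theta$, $N(0,\theta)\ne0$, and $N$ and $b$ have no common imaginary-axis root.

A *shape* is a stable real-rational $\overline Q$ with $\overline Q(0)=1$ and relative degree at least $\nu$. Condition (A5) is necessary for any shape to be robustly stabilizing. Define
$$
J(\tau):=\sup_{\omega\ge0,\ \theta\in\Theta}|Z(\mathrm j\omega,\overline Q(\mathrm j\tau\omega),\theta)|^2
$$
if $\phi(s,\overline Q(\tau s),\theta)\neq0$ for all $\operatorname{Re}s\ge0$ and $\theta\in\Theta$. Otherwise set $J(\tau):=\infty$. The threshold level is
$$
g_\infty:=\inf\{g<\infty:\Lambda^\star(g)=\infty\}.
$$

### 2.2 Constant filters

Let $\overline{\mathbb C}_+$ be the closed right half-plane together with $\infty$. The ratios $\phi/\phi_{\rm n}$ and $b/\phi_{\rm n}$ are continuous on $\overline{\mathbb C}_+\times\mathbb C\times\Theta$. With $k_\theta:=(P/P_{\rm n})(\infty)>0$, the value of $\phi/\phi_{\rm n}$ at $s=\infty$ is a positive multiple of $1+q(k_\theta-1)$. A real constant is called *well posed* if it lies in the open interval
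$$
\mathcal I:=\{c\in\mathbb R:\ 1+c(k_\theta-1)>0\ \text{ for all }\theta\in\Theta\}.
$$
This interval contains $[0,1]$, and equals $\mathbb R$ when the high-frequency gain is certain.

For real $c$, put $J_0(c):=\sup_\theta\|Z(\cdot,c,\theta)\|_\infty^2$ if every $\phi(\cdot,c,\theta)$ is Hurwitz, and $J_0(c):=\infty$ otherwise.

## 3 Reduction of unbounded ranges to constant filters

### 3.1 Completion to an admissible shape

**Lemma 1 (Low- and high-frequency completion).** *Let $G$ be continuous on $\overline{\mathbb C}_+$, holomorphic in its interior, and real on the positive axis, with $G(\infty)\in\mathcal I$. Suppose that $\phi(s,G(\tau s),\theta)\ne0$ for $\operatorname{Re}s\ge0$, $\tau\in[1,\Lambda]$, and $\theta\in\Theta$, and that*
$$
\sup_{\omega\ge0,\ \tau\in[1,\Lambda],\ \theta\in\Theta}|Z(\mathrm j\omega,G(\mathrm j\tau\omega),\theta)|^2<g .
$$
*Then some shape has $J<g$ on $[1,\Lambda]$. If $G$ is constant, order $\nu+1$ suffices.*

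*Proof.* By compactness, the hypotheses survive small uniform perturbations. Approximation by real polynomials in $(1-\zeta)/(1+\zeta)$ therefore allows $G$ to be taken stable and rational.

Following the low-gain construction of Shim and Jo (2009), let
$$
H(\zeta):=\frac{\epsilon}{\zeta(1+\zeta)^{\nu-1}+\epsilon}.
$$
The numerator of $1+G(\infty)(k_\theta-1)H$ is $\zeta(1+\zeta)^{\nu-1}+\epsilon[1+G(\infty)(k_\theta-1)]$. For small $\epsilon>0$, it is Hurwitz for all $\theta$, and $H$ is stable. Define the shapes
$$
\overline Q_m(\zeta):=\Big(G(\zeta)+\frac{1-G(0)}{1+m\zeta}\Big)H(\zeta/m). \tag{3}
$$
As $m\to\infty$, every sequence $(s_m,\tau_m,\theta_m,\overline Q_m(\tau_ms_m))$ with $s_m\in\overline{\mathbb C}_+$ and $\tau_m\in[1,\Lambda]$ has a limit point $(s,\tau,\theta,q)$. There are three cases.

- If $0<|s|<\infty$, then $q=G(\tau s)$.
- If $s=\infty$, then $q=G(\infty)H(\zeta)$ for some $\zeta\in\overline{\mathbb C}_+$. Hence $\phi/\phi_{\rm n}\ne0$ and $Z=0$.
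- If $s=0$, then $q$ lies in the closed disc whose diameter joins $G(0)$ to $1$. At both endpoints, $\phi(0,\cdot,\theta)$ has the sign of $\phi_{\rm n}(0)$, by (A5) and connectedness of $\Theta$. Thus it has no zero in the disc. The real linear-fractional map $Z(0,\cdot,\theta)$ sends the disc to the one whose diameter joins $Z(0,G(0),\theta)$ to $0$.

In every case $\phi/\phi_{\rm n}\ne0$ at the limit point, and $|Z|^2<g$ there if the $s_m$ are imaginary. The claim follows for large $m$. ∎

### 3.2 Limits of arbitrarily wide ranges

**Lemma 2 (Order-independent bound).** *There are $\omega_0,B>0$ such that $|\overline Q(\tau\omega_0e^{\mathrm jy})|\le B/\cos y$ for $|y|<\pi/2$, for every shape and every $\tau$ with $J(\tau)<\infty$.*

*Proof.* By (A2) and (A3), there is $e$ with $\theta_{\rm n}\pm e\in\Theta$ and $b(\cdot,\theta_{\rm n}+e)\not\equiv0$. Write
$$
\phi(s,\overline Q(\tau s),\theta_{\rm n}+\lambda e)=\phi_{\rm n}(s)\,(1+\lambda X(s)).
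$$
Stability for $|\lambda|\le1$ shows that $X$ omits all real values of modulus at least one. The principal root $U:=\sqrt{(1+X)/(1-X)}$ is therefore a positive-real function, so $|\arg U(s)|\le|\arg s|$ (Brune, 1931). Consequently,
$$
|X|=\frac{|U-U^{-1}|}{|U+U^{-1}|}\le\frac1{\cos\arg s}.
$$
Finally, $X$ is affine in $\overline Q(\tau s)$ with coefficient $b(s,\theta_{\rm n}+e)/\phi_{\rm n}(s)$. Choose a circle $|s|=\omega_0$ on which this coefficient has no zero. ∎

Write $z=t+\mathrm jy$, and let $\Sigma$ be the strip $|y|<\pi/2$. In the variable $z=\log\zeta$, tuning acts by translation.

Let $\mathcal H_g$ be the class of holomorphic functions $h$ on $\Sigma$ that are real on $\mathbb R$, obey $|h|\le B/\cos y$, and satisfy
$$
\phi(s,q,\theta)\ne0,\qquad |Z(s,q,\theta)|^2\le g\qquad\text{at }q=h(t+\log s), \tag{4}
$$
for all $t\in\mathbb R$, $\operatorname{Re}s>0$, and $\theta\in\Theta$.

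Condition (4) passes to locally uniform limits. Indeed, the inequality $|F(1-q)b|^2\le g|\phi|^2$ persists, and Hurwitz's theorem makes the limit of $\phi$ zero-free or identically zero. The second alternative forces $(1-q)b\equiv0$ and then $N\chi_{\rm n}\equiv0$, which is false. Hence $\mathcal H_g$ is compact and translation invariant. Lemma 2, Montel's theorem, and the maximum principle also give the following property.

**(P)** If shapes $\overline Q_i$ have $J\le g$ on $[e^{-\ell_i},e^{\ell_i}]$ and $\ell_i\to\infty$, then a subsequence of $\overline Q_i(e^z)$ converges locally uniformly on $\Sigma$ to a member of $\mathcal H_g$.

**Lemma 3 (Constant members of the limit class).** *Suppose $\mathcal H_g\neq\emptyset$, and let $\mathcal C_g$ be the set of its constant members. Then $\mathcal C_g\ne\emptyset$, and every $c\in\mathcal C_g$ satisfies $c\in\overline{\mathcal I}$ and $J_0(c)\le g$. If $\mathcal C_g$ is a singleton, then $\mathcal H_g=\mathcal C_g$.*

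*Proof.* Fix $h\in\mathcal H_g$ and $w\in[-B,B]\setminus\mathcal C_g$. The constant $w$ violates (4) at some $(s_0,\theta_0)$, and by symmetry we may take $y_0:=\arg s_0\ge0$. Put $\Delta=0$ if $\phi(s_0,w,\theta_0)=0$, and $\Delta=-1/Z(s_0,w,\theta_0)$ otherwise. Define
$$
\Phi(q,\theta):=\phi(s_0,q,\theta)+\Delta F(s_0)(1-q)b(s_0,\theta).
$$
Then $\Phi(w,\theta_0)=0$. Since $g|\Delta|^2<1$, (4) gives $\Phi(h(t+\mathrm jy_0),\theta)\ne0$ for all $t$ and $\theta$. Along the segment from $\theta_{\rm n}$ to $\theta_0$,
$$
\Phi/\phi_{\rm n}(s_0)=(1-\lambda)+\lambda a(q-w),\qquad 0\le\lambda\le1,
$$
where $a$ does not depend on $h$. Therefore
$$
a\,(h(t+\mathrm jy_0)-w)\notin(-\infty,0]\qquad\text{for all }t. \tag{5}
$$

If $y_0=0$, then $h$ omits $w$ on $\mathbb R$. Otherwise, (5) and symmetry show that $\arg(h-w)$ changes by less than $2\pi$ along any segment of the lines $y=\pm y_0$.

Choose $t_i^\pm\to\pm\infty$ along which the translates of $h$ converge. The limits lie in $\mathcal H_g$, so neither is identically $w$. After a fixed shift of each sequence, they omit $w$ on $[-\mathrm jy_0,\mathrm jy_0]$. The change of argument along the vertical sides of $[t_i^-,t_i^+]\times[-y_0,y_0]$ is then bounded as well. By the argument principle, $h$ takes the value $w$ only finitely often on $\mathbb R$.

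The cluster set of $h(t)$ as $t\to+\infty$ is a compact interval. Its interior points are taken infinitely often, so they belong to $\mathcal C_g$. If it is a single point, the translates of $h$ converge to that constant, which again belongs to $\mathcal C_g$. Thus $\mathcal C_g\ne\emptyset$.

If $\mathcal C_g=\{c\}$, the translates converge to $c$ at both ends. For $w\ne c$, (5) holds for $h$ and for the constant $c$. The change of argument along each of the four sides then tends to zero, so $h$ omits $w$ on $\mathbb R$. Hence $h\equiv c$.

Finally, let $c\in\mathcal C_g$. By (A3), $c\ne1$. An imaginary-axis root of $\phi(\cdot,c,\theta)$ would be a root of $b$, by (4) and (A4), and hence of $N$. This contradicts (A5), so $J_0(c)\le g$. Connectedness of $\Theta$ gives $\phi(s,c,\theta)/\phi_{\rm n}(s)>0$ for real $s>0$. Letting $s\to\infty$ yields $c\in\overline{\mathcal I}$. ∎

**Theorem 1 (Threshold level).** *Under Assumption 1,*
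$$
\inf_{c\in\overline{\mathcal I}}J_0(c)\le g_\infty\le\inf_{c\in\mathcal I}J_0(c).
$$
*Every level above the right-hand side is met over any prescribed range by a shape of order at most $\nu+1$.*

*Proof.* If $\Lambda^\star(g)=\infty$, rescaling the shapes and applying (P) gives $\mathcal H_g\ne\emptyset$. Lemma 3 yields the first inequality. Lemma 1 with constant $G$ yields the other claims. ∎

## 4 The widest range below the threshold

### 4.1 Active peaks and the complex channel

**Assumption 2 (Unique optimal constant).** *$J_0$ has a unique minimizer $c$ on $\overline{\mathcal I}$. Moreover, $c\in\mathcal I$ and $\max_\theta|Z(0,c,\theta)|^2<J_0(c)<\infty$.*

Theorem 1 now gives $g_\infty=J_0(c)$. For complex $q$ near $c$, define
$$
\mathcal J(q):=\max_{\omega\ge0,\ \theta\in\Theta}|Z(\mathrm j\omega,q,\theta)|^2 .
$$
Only nonnegative frequencies enter, so $\mathcal J$ distinguishes phase lead from phase lag. By compactness, there are $R,d_0>0$ and $0<\omega_-<\omega_+$ such that the following hold on $|q-c|\le R$:

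- $\phi/\phi_{\rm n}$ has no zero on $\overline{\mathbb C}_+\times\Theta$;
- $\mathcal J$ is Lipschitz, and real values of $q$ satisfy $q\in\mathcal I$ and $\mathcal J(q)=J_0(q)$;
- $|Z(\mathrm j\omega,q,\theta)|^2\le g_\infty-d_0<\mathcal J(q)$ for $\omega\notin[\omega_-,\omega_+]$.

The maximizers $(\omega,\theta)$ at $q=c$ are the *active pairs*. Each has a logarithmic derivative $n:=(\partial_qZ/Z)(\mathrm j\omega,c,\theta)$. The derivative of $\mathcal J$ at $c$ in a direction $w$ is $2g_\infty\max\operatorname{Re}(nw)$, with the maximum taken over active pairs (Danskin, 1967). The *descent cone* is
$$
\mathcal W:=\{w\in\mathbb C:\operatorname{Re}(nw)<0\text{ for every active pair}\}.
$$
It is convex and contains no real vector. Choose $\sigma=\pm1$ so that $\sigma\mathcal W$ lies in the upper half-plane, and put $\widehat{\mathcal J}(w):=\mathcal J(c+\sigma w)$.

Suppose that $\mathcal W\ne\emptyset$, and fix $v=e^{\mathrm j\alpha}\in\sigma\mathcal W$ with $0<\alpha<\pi$. Maximizers for $q$ near $c$ are close to active pairs. After decreasing $R$, there are thus $\kappa>0$ and a cone $\mathcal V$ with $v$ in its interior such that
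$$
\widehat{\mathcal J}(w+w')\le\widehat{\mathcal J}(w)-\kappa|w'|\qquad\text{for }w'\in\mathcal V,\quad |w|,|w+w'|\le R. \tag{6}
$$
For small $r>0$, $|x|\le r$, and $0\le d\le r$, the equation
$$
\widehat{\mathcal J}(x+\lambda v)=g_\infty-d
$$
therefore has a unique small solution $\lambda=\lambda_d(x)\ge0$. It is Lipschitz in $x$, uniformly in $d$, and $\lambda_d-\lambda_0\asymp d$. Here $\asymp$ means equality up to bounded positive factors. For $d>0$, define the *channel*
$$
\Omega_d:=\{x+\lambda v:\ |x|<r,\ 0<\lambda<\lambda_d(x)\}.
$$
It separates the real constants from the complex constants that achieve the level $g_\infty-d$.

Let $M(d)$ be its conformal modulus: $\Omega_d$ maps conformally onto $(0,M(d))\times(0,1)$, with the real side going to the bottom and the level curve to the top. Equivalently, $M(d)$ is the least Dirichlet integral of a function equal to $0$ on the real side and $1$ on the level curve (Ahlfors, 1973, Ch. 4). Denote the minimizing function by $u_d$.

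Cauchy–Schwarz along the segments parallel to $v$ gives $M(d)\ge\sin\alpha\int dx/\lambda_d$. Since $\lambda_d=O(|x|+d)$, it follows that $M(d)\to\infty$ as $d\downarrow0$.

### 4.2 Localization up to the imaginary axis

Property (P) controls a filter only inside the right half-plane. The next lemma reaches its frequency response. Fix an active pair $(\omega_1,\theta_1)$ with $n\neq0$, and define the Möbius map
$$
\psi(w):=\frac{Z(\mathrm j\omega_1,c+\sigma w,\theta_1)}{Z(\mathrm j\omega_1,c,\theta_1)}.
$$

**Lemma 4 (Localization).** *Under Assumptions 1 and 2, for every $\xi>0$ there is $T$ with the following property. Let a shape have $J\le g\le g_\infty$ on $[1,e^\ell]$. Set $h(z):=\sigma(\overline Q(e^z)-c)$ and $\mathcal R:=[T,\ell-T]\times[0,\pi/2]$. Then:*

1. *$|h|\le\xi$ on the bottom of $\mathcal R$, and $|\psi(h)|\le1+\xi$ throughout $\mathcal R$;*
2. *$\widehat{\mathcal J}(h)\le g$ at every point of the top of $\mathcal R$ where $|h|\le R$;*
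3. *every box $[t,t+1]\times[0,\pi/2]\subset\mathcal R$ contains a simple arc from bottom to top on which $|h|\le\xi$.*

*Proof.* Lemma 3 gives $\mathcal H_{g_\infty}=\{c\}$. By (P), for any $y_0<\pi/2$, a large $T$ makes $h$ arbitrarily small on $\mathcal R\cap\{y\le y_0\}$, uniformly over the shapes considered.

Take also $T\ge|\log\omega_\pm|$. Then $\tau=e^t/\omega$ belongs to $[1,e^\ell]$ whenever $t+\mathrm jy\in\mathcal R$ and $\omega\in[\omega_-,\omega_+]$. This proves statement 2, and it gives
$$
|Z(\omega_1e^{\mathrm jy},c+\sigma h(t+\mathrm jy),\theta_1)|^2\le g_\infty .
$$
As $y\uparrow\pi/2$, the maps $Z(\omega_1e^{\mathrm jy},\cdot,\theta_1)$ converge uniformly on the Riemann sphere to a nondegenerate Möbius map. Choosing $y_0$ close to $\pi/2$ proves statement 1.

For statement 3, apply the above with a tolerance $\xi'\ll\xi$. The function $p:=1+2\xi'-\operatorname{Re}\psi(h)$ is positive and harmonic. It satisfies $|1-\psi(h)|^2\le2p$, and it is $O(\xi')$ at the center of the box. Map the box conformally onto the unit disc, sending its center to $0$.

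For a positive harmonic function on the disc, the radii on which it exceeds $\lambda$ have angular measure $O(p(0)/\lambda)$ (Garnett, 1981, Ch. I, §5). Take $\lambda=\sqrt{\xi'}$. For small $\xi'$, there are then two radii on which $p\le\sqrt{\xi'}$, one ending on the top and one on the bottom. Their union is the required arc, because $\psi^{-1}(1)=0$. ∎

### 4.3 The modulus law

**Theorem 2 (Widest tuning range).** *Let Assumptions 1 and 2 hold, and suppose $\mathcal W\ne\emptyset$. For every sufficiently small fixed $r$,*
$$
\log\Lambda^\star(g_\infty-d)=\frac\pi2\,M(d)+O(1)\qquad(d\downarrow0). \tag{7}
$$

*Proof.* Put $\mu_1:=2\alpha/\pi$ and $\mu_2:=2-\mu_1$. On the line $y=\pi/2$, both $e^{\mu_1z}$ and $-e^{-\mu_2z}$ are positive multiples of $v$.

*Step 1: construction of a filter.* Let $L:=\pi M(d)/2$, and let $f$ map $[0,L]\times[0,\pi/2]$ conformally onto $\overline\Omega_d$, respecting the sides. Extend $f$ by reflection to $|y|\le\pi/2$. Then $|f|=O(r)$. In this step, implied constants are independent of $r$ and $d$.

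Choose a smooth cutoff $\chi(t)$ supported in $(0,L)$, equal to one on $[1,L-1]$, with $0\le\chi\le1$ and $|\chi'|\le2$. Define
$$
E(z):=\frac1\pi\iint_\Sigma (f\,\bar\partial\chi)(z')\,\frac{e^{-(z-z')^2}}{z-z'}\,dA(z').
$$
Since $\bar\partial E=f\bar\partial\chi$, the function $\chi f-E$ is holomorphic on $\Sigma$. It is continuous on the closed strip and real on $\mathbb R$. The Gaussian factor gives
$$
|E(z)|=O\big(r(e^{-2|t|}+e^{-2|t-L|})\big).
$$
To absorb this error, set $S(w):=w/(1+w/\sqrt r)$ and
$$
Y(z):=S\big(Are^{\mu_1(z-L)}\big)-S\big(Are^{-\mu_2z}\big).
$$
Because $\mu_1,\mu_2<2$, the function $Y$ is holomorphic and $O(\sqrt r)$ on the strip. For $y=\pi/2$ and $0\le t\le L$,
$$
Y=v\,Ar\,\big(e^{\mu_1(t-L)}+e^{-\mu_2t}\big)\big(1+O(A\sqrt r)\big).
$$
Fix $A$ large and then $r$ small. Then $Y-E\in\mathcal V\setminus\{0\}$ on that segment, and $\widetilde f:=\chi f-E+Y$ satisfies $|\widetilde f|\le R$ on the whole strip. By (6),
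$$
\widehat{\mathcal J}\big(\widetilde f(t+\mathrm j\pi/2)\big)<g_\infty-d\qquad(1\le t\le L-1).
$$
The function $G(\zeta):=c+\sigma\widetilde f(\log\zeta)$ is continuous on $\overline{\mathbb C}_+$. For $d<d_0$, the properties of $R$ verify the hypotheses of Lemma 1, after rescaling, on the range $e/\omega_-\le\tau\le e^{L-1}/\omega_+$. Hence
$$
\log\Lambda^\star(g_\infty-d)\ge L-2-\log(\omega_+/\omega_-).
$$

*Step 2: modification of an arbitrary filter.* Let a shape have $J\le g_\infty-d$ on $[1,e^\ell]$. By (6), a small $R_1<R$ can be chosen so that
$$
K:=\{w:\ |w|\le R_1,\ \widehat{\mathcal J}(w)\le g_\infty-d\}
$$
lies in the open upper half-plane for every $d>0$. Since $v$ is a descent direction, $R_1$ can also be chosen so that $w_*:=-R_1v$ satisfies $|\psi(w_*)|>1$.

Fix $\varepsilon\ll\min(r,R_1)$, then $\xi\ll\varepsilon$, and take $T$ and $h$ from Lemma 4. These constants do not depend on $d$ or on the shape. It suffices to treat large $\ell$. With $t_1:=T$ and $t_2:=\ell-T$, define
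$$
\widetilde h(z):=h(z)+\varepsilon\big(e^{\mu_1(z-t_2)}-e^{-\mu_2(z-t_1)}\big).
$$
Let $\mathcal R'\subset\mathcal R$ be the Jordan domain between the arcs that Lemma 4 provides in the first and last unit boxes. Lemma 4 and (6) give the following.

- The function $\widetilde h$ omits $w_*$ on $\mathcal R$.
- The top of $\mathcal R'$ is mapped into $K\cup\{|w|>R_1\}$.
- On the two arcs, $|\widetilde h|>\varepsilon/10$. The argument stays in a small neighborhood of $[0,\pi]$, so the ray through $w_*$ is avoided.
- The bottom is mapped to a real path from below $-\varepsilon/10$ to above $\varepsilon/10$.

*Step 3: counting preimages.* Let $\Pi:=\{x+\lambda v:\ |x|,|\lambda|<\varepsilon/25\}$. A point of $\Pi$ in the open lower half-plane can be joined to $w_*$ without meeting $\widetilde h(\partial\mathcal R')$. It therefore has no preimage in $\mathcal R'$.

From a point of $\Pi\cap\Omega_d$, move in the direction $-v$ into the lower half of $\Pi$. This path avoids $K$ and the images of the two arcs, and it crosses the real axis once. The image of the bottom is homotopic within $\mathbb R$ to a segment traversed once from left to right. By the argument principle, every point of $\Pi\cap\Omega_d$ has exactly one preimage in $\mathcal R'$.

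*Step 4: length and area.* Define
$$
\varrho:=\max\Big\{|\nabla u_d|,\ \frac{50}{\varepsilon\sin\alpha}\Big\}\ \text{ on }\Pi\cap\Omega_d,\qquad \varrho:=0\ \text{ elsewhere}.
$$
Then $\iint\varrho^2\le M(d)+O(1)$. There is a fixed $T'\ge1$ such that $|\widetilde h(t)|\le\varepsilon/50$ for $t_1+T'<t<t_2-T'$.

For such $t$, follow the curve $y\mapsto\widetilde h(t+\mathrm jy)$ until it first meets $K\cup\partial\Pi$. By Step 3 and the open mapping theorem, it stays in $\Pi\cap\Omega_d$ until then. Either it crosses the channel, or its Euclidean length is at least $\varepsilon\sin\alpha/50$. In both cases its $\varrho$-length is at least one. Cauchy–Schwarz gives
$$
1\le\frac\pi2\int_0^{\pi/2}\varrho(\widetilde h)^2\,|\widetilde h'|^2\,dy .
$$
Integrate in $t$ and change variables, using uniqueness of preimages. The result is
$$
\ell-2T-2T'\le\frac\pi2\iint\varrho^2\le\frac\pi2M(d)+O(1).\qquad∎
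$$

### 4.4 Explicit laws

**Corollary 1 (One active peak).** *Under Assumptions 1 and 2, suppose there is exactly one active pair and that $n\ne0$. Then, as $g\uparrow g_\infty$,*
$$
\log\Lambda^\star(g)\sim\pi g_\infty|n|\int_{c-r}^{c+r}\frac{dx}{J_0(x)-g}.
$$
*If, in addition, $J_0''(c)$ exists and is positive, then*
$$
\log\Lambda^\star(g_\infty-d)\sim\pi^2g_\infty|n|\sqrt{\frac{2}{J_0''(c)\,d}}. \tag{8}
$$

*Proof.* Real optimality makes $n$ purely imaginary, so $v=\mathrm j$ is allowed. Wherever it exists, the gradient of $\widehat{\mathcal J}$ tends to $(0,-2g_\infty|n|)$ as $w\to0$. Hence, as $(x,d)\to0$,
$$
\lambda_d(x)\sim\frac{J_0(c+\sigma x)-g_\infty+d}{2g_\infty|n|},\qquad \lambda_d'(x)\to0 .
$$
The test function $\operatorname{Im}w/\lambda_d(\operatorname{Re}w)$ and the earlier lower bound give
$$
\int\frac{dx}{\lambda_d}\le M(d)\le\int\frac{1+\lambda_d'^2/3}{\lambda_d}\,dx .
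$$
Both integrals diverge as $d\downarrow0$, while the part outside any fixed neighborhood of $x=0$ stays bounded. Theorem 2 gives the first formula. The second follows from $\int dx/(d+ax^2)\sim\pi/\sqrt{ad}$. ∎

**Corollary 2 (Competing peaks).** *Under Assumptions 1 and 2, suppose $\mathcal W$ is nonempty and is separated from the two real half-axes by angles $\alpha_+,\alpha_->0$. Then*
$$
\Lambda^\star(g_\infty-d)\asymp d^{-\frac\pi2\left(\frac1{\alpha_+}+\frac1{\alpha_-}\right)}. \tag{9}
$$
*This applies, in particular, when there are exactly two active pairs and they are transversal: $\operatorname{Re}n_1>0>\operatorname{Re}n_2$ and $n_1/n_2\notin\mathbb R$.*

*Proof.* By the directional-derivative formula, the one-sided tangents at $0$ of the curve $x+\lambda_0(x)v$ are the edges of $\sigma\mathcal W$. The curve is semialgebraic, so its Puiseux expansions deviate from these edges by $O(|x|^{1+a})$ for some $a>0$. Moreover, $\lambda_d-\lambda_0\asymp d$ and $\lambda_d\asymp|x|+d$.

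Consider the circles $|w|=\rho$ with $C_1d\le\rho\le r_1$, where $C_1$ is large and $r_1$ is small. In each arm of the channel, the level curve meets the circle at an angle from the real half-axis that lies between
$$
\vartheta_\pm(\rho):=\alpha_\pm-C_2(\rho^a+d/\rho)\quad\text{and}\quad\alpha_\pm+C_2(\rho^a+d/\rho).
$$
Cauchy–Schwarz along these circular arcs gives $M(d)\ge(\alpha_+^{-1}+\alpha_-^{-1})\log(1/d)-O(1)$.

For the reverse bound, use the test function $\min\{1,\vartheta/\vartheta_\pm(\rho)\}$, where $\vartheta$ is the angle from the half-axis. Its energy in one arm is
$$
\int_{C_1d}^{r_1}\frac{1+\rho^2\vartheta_\pm'^2/3}{\rho\,\vartheta_\pm}\,d\rho=\frac{\log(1/d)}{\alpha_\pm}+O(1).
$$
For $\rho\le2C_1d$ and $\rho\ge r_1/2$, patch it by a radial cutoff to $\lambda/\lambda_d(x)$. The gradient there is $O(1/(|x|+d))$, so the patching costs $O(1)$. Theorem 2 now gives (9). ∎

**Proposition 1 (No complex improvement).** *Under Assumptions 1 and 2, if $c$ is a local minimizer of $\mathcal J$ in $\mathbb C$, then $\sup_{g<g_\infty}\Lambda^\star(g)<\infty$.*

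*Proof.* If an active pair has $n=0$, then $Z$ is constant in $q$ at that pair, and every shape has $J\ge g_\infty$. Otherwise, apply Lemma 4 with $\xi$ smaller than both $R$ and the radius of local minimality. If $\ell\ge2T+1$, the top endpoint of an arc gives $g\ge\widehat{\mathcal J}(h)\ge g_\infty$. ∎

## 5 Case studies: tuning ranges with NMP plant uncertainty

Throughout this section, $\eta=\omega^2$. Assumption 1 holds with $\mathcal I=\mathbb R$ in each example.

### 5.1 A family realizing both laws

Take $C=1$ and
$$
\chi_{\rm n}=s^3+3s^2+5s+1,\qquad N=s^2+(1-\theta)s+2,\qquad D=\chi_{\rm n}-N,
$$
with $\theta\in[-1,2]$ and $\theta_{\rm n}=0$. Then
$$
\phi=\chi_{\rm n}(N_{\rm n}-\theta qs),\qquad Z=-\frac{WN_{\rm n}}{\chi_{\rm n}}\,\frac{(1-q)\theta s}{N_{\rm n}-\theta qs}.
$$
A robustly stabilizing real constant $q$ must have $u:=1-2q>0$. With $V:=(\eta-2)^2/\eta$, the plant $\theta=2$ gives
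$$
|Z|^2=\frac{\eta|W|^2}{|\chi_{\rm n}|^2}\,\frac{(1+V)(1+u)^2}{u^2+V},\qquad \frac{|\chi_{\rm n}|^2}{\eta}=20+\frac{(\eta-1)^2(\eta+1)}{\eta}. \tag{10}
$$

**Proposition 2 (Exact asymptotics).** *If $W=1$, then $g_\infty=1/5$ and*
$$
\log\Lambda^\star(1/5-d)\sim\pi^2\sqrt{\frac{2}{215\,d}}.
$$
*Alternatively, let $\eta_2:=(7+\sqrt{33})/2$ and $W=\chi_{\rm n}/D_W$, where $D_W$ is a Hurwitz spectral factor of $\eta+(\eta-2)^2(\eta-\eta_2)^2$. Then $g_\infty=4$ and $\Lambda^\star(4-d)\asymp d^{-4}$.*

*Proof.* At $q=0$, $|Z|^2=\theta^2\eta|W|^2/|\chi_{\rm n}|^2$. For $W=1$, its maximum is $1/5$. The only active pair is $(\omega,\theta)=(1,2)$, where $n=\mathrm j$.

For $u\ne1$, choose $\eta\in(0,2)$ with $V=u$. Then $\eta\ne1$, and (10) becomes
$$
|Z|^2=\frac{4+\frac{(\eta-1)^2}{\eta}\left(\frac{4-\eta}{2-\eta}\right)^2}{20+\frac{(\eta-1)^2}{\eta}(\eta+1)}>\frac15 .
$$
Thus $c=0$ is the unique minimizer.

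For $q$ near $0$, the maximum remains at $\theta=2$, and $V$ is a local frequency coordinate. At $(u,V)=(1,1)$, the second derivatives of $\log|Z|^2$ are $-1/2$ in $uu$, $1/2$ in $uV$, and $-1/45$ in $VV$. Maximizing over $V$ gives $(\log J_0)_{uu}=-1/2+45/4=43/4$. Hence $J_0''(0)=43/5$, and (8) applies.

For the second weight, $J_0(0)=4$. The active pairs have $\theta=2$ and $\eta\in\{2,\eta_2\}$, where $V=0$ and $V=3$. At these pairs, (10) equals $(1+u)^2/u^2$ and $4(1+u)^2/(u^2+3)$. The first exceeds $4$ for $u<1$, and the second exceeds $4$ for $u>1$. Thus $c=0$ is again unique.

Here $n_1=1$ and $n_2=e^{-2\pi\mathrm j/3}$, so $\mathcal W=\{7\pi/6<\arg w<3\pi/2\}$. The two angles are $\pi/6$ and $\pi/2$, and (9) gives the exponent $4$. ∎

### 5.2 The family of Kim and Chen

Here $W=1$, $C=1/(s+1)$, and $P=(s^2+\beta s+5)/(s+1)^3$, with $\beta\in[-1/5,2]$ and nominal value $\beta=1$.

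**Proposition 3 (Wide ranges at second order).** *For every $\Lambda$ and all sufficiently large $m$, the shape*
$$
\overline Q_m(\zeta)=\frac{1+\frac56m\zeta}{(1+m\zeta)(1+\zeta/m)} \tag{11}
$$
*is robustly stabilizing with $\sqrt{J(\tau)}<2.25$ for all $\tau\in[1,\Lambda]$.*

*Proof.* Equation (11) is (3) with $G=5/6$ and $H=1/(1+\zeta)$. It suffices to show that $J_0(5/6)<2.25^2$. For $k:=1-\beta\in[-1,6/5]\setminus\{0\}$ and $q=5/6$,
$$
\phi=\frac{ks\chi_{\rm n}}6\,U,\qquad Z=-\frac{N_{\rm n}(s+1)^4}{\chi_{\rm n}^2\,U},\qquad U:=\frac{6N_{\rm n}}{ks}-5-T_{\rm n}.
$$
On the imaginary axis,
$$
|\chi_{\rm n}|^2=\eta^4+2\eta^3+21\eta^2-59\eta+36,\qquad |N_{\rm n}|^2=\eta^2-9\eta+25,
$$
and $\operatorname{Re}T_{\rm n}=-p/|\chi_{\rm n}|^2$ with $p:=\eta^3-8\eta^2+36\eta-30$.

For $\eta\ge2$, one has $p>0$ and $|T_{\rm n}|\le1$. Since $\operatorname{Re}U=6/k-5-\operatorname{Re}T_{\rm n}$, it follows that $|U|\ge p/|\chi_{\rm n}|^2$ for either sign of $k$. With $x=\eta-2$,
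$$
4p^2-(1+\eta)^4|N_{\rm n}|^2=x^4(3x^2-23x+100)+x^2(39x^2-82x+601)+1521x+405>0 .
$$
Hence $|Z|<2$ on this range.

For $0<\eta\le2$, the estimate $|\operatorname{Im}U|\ge5(5-\eta)/\omega-|T_{\rm n}|$ gives
$$
|Z|\le\frac{(1+\eta)^2}{|\chi_{\rm n}|\,(a|\chi_{\rm n}|-1)},\qquad a:=5\Big(\eta+\frac{\eta^2}{(5-\eta)^2}\Big)^{-1/2}.
$$
The function $a$ is decreasing. The polynomial $|\chi_{\rm n}|^2$ has second derivative at least $42$, with value $0.6361$ and slope $-0.216$ at $\eta=1.1$. It therefore exceeds $0.797^2$ everywhere and increases for $\eta\ge1.15$. Evaluation at the interval endpoints gives the following bounds.

| Range of $\eta$ | $\lvert\chi_{\rm n}\rvert\ge$ | $a\ge$ | $\lvert Z\rvert\le$ |
|---|---|---|---|
| $(0,1.15]$ | $0.797$ | $4.49$ | $2.2494$ |
| $[1.15,1.2]$ | $0.84$ | $4.38$ | $2.16$ |
| $[1.2,1.4]$ | $0.98$ | $4$ | $2.02$ |
| $[1.4,2]$ | $1.9$ | $3$ | $1.01$ |

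These estimates also show that $U\ne0$ for $\omega>0$. The polynomial $\phi$ is monic, has $\phi(0)=30$, and is Hurwitz at $k=0$. Continuity of its roots proves robust stability. ∎

### 5.3 Design interpretation

The shape $(3\zeta+1)/(\zeta^2+8\zeta+1)$ of Kim and Chen has the form (11) with $m=4+\sqrt{15}$ and a plateau of $3/m\approx0.38$ in place of $5/6$. Their value $2.29975$ is optimal for that shape. Raising and lengthening the plateau gives a smaller norm at every time constant in an arbitrarily wide range, with no increase in order.

## 6 Discussion

### 6.1 Why the range is limited

Under Assumption 2, a level below $g_\infty$ requires phase lead or lag relative to the optimal constant. Analyticity ties this phase to a drift in gain, and the drift eventually carries the filter through the channel. The modulus measures how many decades the passage can last. Theorem 2 shows that no rational shape improves on the conformal map of the channel by more than a bounded factor in range.

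### 6.2 Scope

The $O(1)$ term in (7) comes partly from compactness and is not computed, and no order bound is given for the filters of Step 1. Theorem 2 and Proposition 1 do not cover multiple optimal constants, an optimum at an endpoint of $\mathcal I$, an active zero frequency, or complex improvement that appears only beyond first order. The criterion concerns the reference response alone. A long plateau slows the rejection of constant disturbances and widens the noise bandwidth.

## 7 Conclusion

Under Assumptions 1 and 2, the cost of the best constant filter separates recovery levels with unbounded tuning ranges from those with bounded ranges. When a complex descent direction exists, the logarithm of the widest range just below this threshold is $\pi/2$ times a conformal modulus, up to a bounded term. The resulting law is exponential for one nondegenerate peak and algebraic for two transversal peaks.
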